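# Near-Optimal Uncertainty Propagation in Offline RL

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence intervals, in finite-horizon offline reinforcement learning (RL), for the effect of leaving the behavioral policy at a single step. Selective uncertainty propagation shortens these intervals by cancelling the uncertainty that two policies share at the next step. We ask how much uncertainty any efficient method has to propagate. Given a likelihood-type confidence set for each state-action pair, there is a shortest interval that covers every model consistent with these sets. The selective interval can be longer by a factor of order $T$, the number of trajectories. We give a semidefinite program whose interval is valid and, on every instance with horizon $H$, is within a factor $O(\min\{\log T,2^H\}^{12})$ of the shortest. The loss is thus polylogarithmic in $T$, whatever the horizon and the numbers of states and actions. We also prove that some power of $\min\{\log T,2^H\}$ is NP-hard to avoid.

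## 1 Introduction

Comparing two actions can be much easier than evaluating either one. If two recommendations eventually bring a user to the same page, it does not matter how little we know about what happens there.

Krishnamurthy et al. (2023) turned this observation into a method. Their estimand $\alpha^{(h)}_\pi$ is the effect of switching from the behavioral policy to $\pi$ at step $h$, when $\pi$ is followed afterwards. Their confidence interval (CI) weights the uncertainty about each next state by the estimated shift in the probability of reaching it. This captures the cancellation that occurs after one step. Errors can also cancel later, and whether they do may itself be uncertain.

This raises a question: **how selective can uncertainty propagation be?** The confidence sets for the rewards and transitions determine a shortest valid interval for $\alpha^{(h)}_\pi$, which we call the *exact interval*. We ask how close to it a polynomial-time method can come. Unless P = NP, the best ratio of lengths is
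$$\min\{\log T,\;2^H\}^{\Theta(1)}.$$
The upper bound (Theorem 4.1) is attained by *covariance propagation*, which attaches a vector to each state-action pair in place of an optimistic and a pessimistic value. The lower bound is Theorem 4.2. The ratio does not involve the number of states. It grows exponentially with the horizon at first, and saturates once $H$ is of order $\log\log T$.

**Related Work:** For the value of one policy, robust dynamic programming gives the exact interval (Iyengar 2005; Nilim and El Ghaoui 2005). The closest work on differences is by Petrik, Chow, and Ghavamzadeh (2016). They prove that computing the worst-case difference of two policy values is NP-hard, and propose a heuristic without an approximation ratio. Kiefer and Tang (2020), Gerlach et al. (2025), and Engelen et al. (2026) study the exact complexity of related comparison and regret problems. Variance-dependent bonuses (Zanette and Brunskill 2019; Yin and Wang 2021) and differences of occupancies (Narang et al. 2024) both shorten intervals, but their direct combination still loses a power of $T$ (Section 6). We know of no earlier method within a subpolynomial factor of the exact interval for these confidence sets, and no earlier inapproximability bound for it.

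Our proof uses Krivine's (1979) rounding for Grothendieck's inequality, brought to algorithms by Alon and Naor (2006). Multilinear versions of that inequality have constants exponential in the number of factors (Tonge 1978; Blei 1979). Our program also resembles the standard relaxation of the structured singular value in robust control (Doyle 1982), whose gap is unbounded in general (Treil 2000). To remove the dependence on $H$ we use the law of total variance, in the spirit of Lattimore and Hutter (2012) and Zhang, Ji, and Du (2021). Absorbing a truncation error into the supremum being bounded is a device from classical proofs of Grothendieck's inequality (see Pisier 2012).

## 2 Preliminaries

**Setting:** The state set $\mathcal X$ and the action set are finite. We call $z=(j,x,a)$ a *pair* at step $j\in[H]$. It has an unknown law $P_z$ for its *outcome* $(r,x')$, the reward and the next state. Rewards lie in a finite subset of $[0,1]$ that contains $0$ and $1$. We write $Q^{(j)}_\pi$ and $V^{(j)}_\pi$ for the value functions of a Markov policy $\pi$, write $J(\pi)$ for its value, and set $V^{(j)}_{\max}=H-j+1$.

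We assume that $\mathcal X$ contains two known absorbing states, $\top$ and $\bot$, which pay $1$ and $0$ at every step. They need not appear in the data. They express that a finite sample cannot exclude an unseen best or worst outcome.

**Confidence Sets:** The data are $T$ trajectories from a known policy $\pi_b$. For each pair outside $\top,\bot$ we are given an empirical law $\hat P_z$, a radius $b_z\in[1/T,2]$, and a set $\mathcal C_z$ such that
$$\{P:\chi^2(\hat P_z\|P)\le b_z\}\;\subseteq\;\mathcal C_z\;\subseteq\;\{P:\mathsf h^2(\hat P_z,P)\le b_z\}.\tag{1}$$
Here $\chi^2(\hat P\|P)=\sum\hat P^2/P-1$ and $\mathsf h^2(\hat P,P)=\sum(\hat P^{1/2}-P^{1/2})^2$.

Since $\mathsf h^2\le \mathrm{KL}(\hat P\|P)\le\chi^2$, condition (1) covers Pearson, likelihood-ratio, and Hellinger balls. It covers count-based radii $\min\{2,\beta/N_z\}$, where $N_z$ is the visit count and $\beta\ge1$. An unvisited pair has $b_z=2$, an arbitrary $\hat P_z$, and no restriction on its law. A model is *plausible* if $P_z\in\mathcal C_z$ for all $z$. We assume that the true model is plausible with probability at least $1-\delta$.

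### 2.1 Estimand and Benchmark

Let $d$ be the distribution of the state at step $h$ under $\pi_b$. The estimand of Krishnamurthy et al. (2023) is
$$\alpha^{(h)}_\pi=\mu\cdot Q^{(h)}_\pi,\qquad \mu(x,a)=d(x)\big(\pi^{(h)}(a|x)-\pi_b^{(h)}(a|x)\big).\tag{2}$$
We treat $d$ as given and allow arbitrary real weights $\mu$. In policy learning, $d$ will be a point mass. To evaluate a fixed $\pi$, one can use the empirical $d$ and add a Hoeffding term.

The **exact interval** $I(\mu)$ is the smallest closed interval that contains $\mu\cdot Q^{(h)}_\pi$ for every plausible model. Any propagation rule that is correct whenever the confidence sets are correct must return a superset of $I(\mu)$. If $\mu\ge0$, robust dynamic programming computes $I(\mu)$. The difficulty is that the weights in (2) have both signs.

## 3 Variance Model

Fix $\pi$ and $h$. We represent values on an acyclic graph. Its nodes are the pairs at steps $j\ge h$, the outcome nodes $(j,r,x')$ for these steps, and two terminals $\oplus,\ominus$. A pair $z$ moves to an outcome node according to $P_z$. The node $(j,r,x')$ moves to $\oplus$, to $\ominus$, and to $(j+1,x',a')$ with the respective probabilities
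$$\frac{r}{V^{(j)}_{\max}},\qquad\frac{1-r}{V^{(j)}_{\max}},\qquad \pi^{(j+1)}(a'|x')\,\frac{V^{(j+1)}_{\max}}{V^{(j)}_{\max}}.$$
At outcome nodes, and at the pairs of $\top$ and $\bot$, the law is known. There we let $\hat P_z$ be this law and set $b_z=0$.

The *graph value* of a model is defined by $v(\oplus)=1$, $v(\ominus)=-1$, and $v(z)=P_zv$. Backward induction gives
$$Q^{(j)}_\pi(x,a)=\tfrac12V^{(j)}_{\max}\big(1+v(j,x,a)\big).$$

For a function $f$ from the nodes to a real Hilbert space, let $\sigma_z(f)^2=\hat P_z|f-\hat P_zf|^2$. Each $\sigma_z$ is a seminorm. Every plausible graph value satisfies
$$|v(z)-\hat P_zv|\le2\sqrt{b_z}\,\sigma_z(v)+2b_z.\tag{3}$$
To see this, write $P-\hat P=2\hat P^{1/2}(P^{1/2}-\hat P^{1/2})+(P^{1/2}-\hat P^{1/2})^2$. Sum against $v-\hat P_zv$, which is bounded by $2$, and apply Cauchy–Schwarz to the first term.

The right side of (3) depends on the unknown $v$. An error at a late pair creates variance at an earlier pair, and that variance permits a further error there. We call this a *relay*. Relays make the constraints (3) nonconvex.

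## 4 Theory: Covariance Propagation

### 4.1 The Program

We square (3) and replace numbers by vectors. An assignment $F$ of vectors to the nodes is *feasible* if $F(\oplus)=-F(\ominus)=u$ for a unit vector $u$, and at every other node
$$|F(z)|\le1,\qquad |F(z)-\hat P_zF|^2\le6\,b_z\,\sigma_z(F)^2+12\,b_z^2.\tag{4}$$
These constraints are linear in the Gram matrix of $F$. Our interval is
$$\hat I(\mu)=\Big\{\tfrac12V^{(h)}_{\max}\sum_{x,a}\mu(x,a)\big(1+\langle u,F(h,x,a)\rangle\big)\;:\;F\text{ feasible}\Big\}.$$
Each endpoint is the value of a semidefinite program. There are no tuning parameters.

### 4.2 Guarantees

Throughout, let
$$\ell=\max\big\{20,\;\min\{\log_4T,\;2^H\}\big\},\qquad\Lambda=2^{31}\ell^{12}.$$

**Theorem 4.1.** *For all confidence sets satisfying (1), and for every $\pi$, $h$, and $\mu$,*
$$I(\mu)\subseteq\hat I(\mu)\qquad\text{and}\qquad|\hat I(\mu)|\le\Lambda\,|I(\mu)|.$$
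*For rational inputs, the endpoints of $\hat I(\mu)$ can be computed to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

**Theorem 4.2.** *There are constants $c,\ell_0>0$ with the following property. Fix one of $\chi^2$, $\mathrm{KL}$, and $\mathsf h^2$, and let the confidence sets be its balls. Let $H$ and $T$ be constants, or polynomially bounded and efficiently computable functions of $|\mathcal X|$, with $\ell\ge\ell_0$. Then it is NP-hard to find an interval that contains $I(\mu)$ and has length at most $\ell^c|I(\mu)|$. This holds for the estimand (2), with two actions and a point mass $d$.*

The proofs are in Appendices A and B. The following informal argument explains the logarithm.

Each relay is an optimization problem of Grothendieck type, and it costs a constant factor. The first term of (3) exceeds the second only when $\sigma_z>\sqrt{b_z}$, and then $\sqrt{b_z}\,\sigma_z<\sigma_z^2$. Variances add up along a trajectory to the order of the squared size of the error that caused them. So every relay that matters *squares* the size of the error. An error below $T^{-1/2}$ cannot trigger another relay. Only about $\log\log T$ successive relays therefore matter, and they cost a power of $\log T$ in total.

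Over a long horizon one pair may take part in many relays, and rounding the vectors to numbers moves variance to new places. The proof handles this by constructing the relays and their roundings together, in one backward pass.

## 5 Modifying Selectively Pessimistic Value Iteration

Selectively pessimistic value iteration (Krishnamurthy et al. 2023) maximizes a lower bound on $\alpha^{(h)}_\pi$ at each step. We substitute our lower bound.

Suppose $\hat\pi^{(h+1)},\dots,\hat\pi^{(H)}$ have been chosen. For a state $x$ and an action distribution $\varpi$, take the weights $\varpi-\pi_b^{(h)}(\cdot|x)$ at $x$ and zero elsewhere. Write $I_{h,x}(\varpi)$ and $\hat I_{h,x}(\varpi)$ for the resulting intervals. For $h=H,\dots,1$, set
$$\hat\pi^{(h)}(\cdot|x)\in\arg\max_\varpi\;\min\hat I_{h,x}(\varpi).$$
The objective is a minimum of linear functions of $\varpi$, so it is concave.

**Corollary 5.1.** *With probability at least $1-\delta$, we have $\alpha^{(h)}_{\hat\pi}\ge0$ for all $h$, and hence $J(\hat\pi)\ge J(\pi_b)$. On the same event, every Markov policy $\pi$ satisfies*
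$$J(\pi)-J(\hat\pi)\le\Lambda\sum_{h=1}^H\mathbb E_\pi\big|I_{h,x^{(h)}}\big(\pi^{(h)}(\cdot|x^{(h)})\big)\big|.$$

**Justification:** Suppose the true model is plausible. Then all the intervals are valid at once, even though $\hat\pi$ depends on the data. Fix $h$ and $x$, and let $g(\varpi)$ be the true effect $\sum_a(\varpi(a)-\pi_b^{(h)}(a|x))Q^{(h)}_{\hat\pi}(x,a)$. For every $\varpi$,
$$g(\hat\pi^{(h)}(\cdot|x))\overset{(i)}{\ge}\min\hat I_{h,x}(\varpi)\overset{(ii)}{\ge}g(\varpi)-\Lambda|I_{h,x}(\varpi)|.$$
Step (i) uses validity and the choice of $\hat\pi$, and (ii) uses Theorem 4.1. Taking $\varpi=\pi_b^{(h)}(\cdot|x)$ makes the right side zero, so $\alpha^{(h)}_{\hat\pi}\ge0$. Both statements about $J$ follow by summing over $h$ with the performance difference lemma (Kakade and Langford 2002). ∎

## 6 Toy Environments

We analyze two environments in which simpler rules lose a power of $T$. In both, $h=1$ and there is one initial state. There, $\pi_b$ is uniform on two actions and $\pi$ takes the first. Afterwards $\pi$ takes a fixed action, whose empirical law we describe. All empirical rewards are zero.

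**Merge:** Let $H=3$. The two actions lead to different states $y^+$ and $y^-$. Both of these lead to one final state, whose pair is unvisited. The other four pairs have radius $1/T$.

Each of the four leaves its empirical outcome with probability at most $1/T$, so $|I(\mu)|=O(1/T)$. However, the plausible values of $y^+$ and of $y^-$ each span an interval of length at least $1$, and the estimated shift is $\frac12(\delta_{y^+}-\delta_{y^-})$. Selective propagation therefore adds a term of at least $1$, and loses a factor of order $T$.

**Hadamard:** A natural repair is to push $\mu$ through the whole empirical model. This gives a signed occupancy $\hat\mu$ and, from (3), a radius proportional to $\sum_z|\hat\mu(z)|(\sqrt{b_z}\,\sigma_z+b_z)$. One must still choose a value for $\sigma_z$.

Let $H=4$, let $m$ be a power of two, and let $T=m^3$.

- Step 4 has $m$ states with unvisited pairs, one for each column of the Sylvester–Hadamard matrix.
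- At step 3, for each nonconstant row $i$, the state $y_i^\pm$ moves uniformly to the columns with entry $\pm1$. The radius is $1/T$.
- At step 2, the states $x_i^+$ and $x_i^-$ both move uniformly to $\{y_i^+,y_i^-\}$. The radius is $m^{-2}$.
- At step 1, one action moves uniformly to the $x_i^+$ and the other to the $x_i^-$. The radius is $1/T$.

By Parseval's identity, the average over $i$ of $|V(y_i^+)-V(y_i^-)|$ is $O(m^{-1/2})$ in every plausible model. Choosing the final rewards at random from $\{0,1\}$ attains this order. Step 2 multiplies these differences by a factor of order $1/m$, and the remaining errors are $O(m^{-3/2})$. Hence $|I(\mu)|=\Theta(T^{-1/2})$.

The plug-in variances all vanish. They give length $O(T^{-2/3})$, which is too short to be valid. The worst-case variance at each separate pair of step 2 is of order $1$. These variances give length $\Omega(T^{-1/3})$, which is too long by a factor of order $T^{1/6}$. The variances cannot all be large at once, and the Gram matrix in (4) records this.

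**Conclusion:** The exact interval for a one-step treatment effect can be approximated within a power of $\min\{\log T,2^H\}$, and some such power is necessary unless P = NP. Our benchmark is the best interval for the given confidence sets, and we make no claim about how to choose those sets. The constant in $\Lambda$ is large, so the length guarantee is asymptotic in nature, although validity holds at every sample size. The best exponent remains open.

# Supplementary Material

## A Proof of Theorem 4.1

We must show that $I(\mu)\subseteq\hat I(\mu)$, that $|\hat I(\mu)|\le\Lambda|I(\mu)|$, and that $\hat I(\mu)$ is computable.

The inclusion follows from (3). Indeed $(2\sqrt b\,\sigma+2b)^2\le6b\sigma^2+12b^2$, so $F=vu$ is feasible for every plausible graph value $v$.

For the length bound, regard $\mu$ as a vector on the nodes, supported on the pairs at step $h$. Let $W$ be the diameter of $\{\mu\cdot v:v\text{ plausible}\}$. It suffices to show that the numbers $\langle u,\mu\cdot F\rangle$, over feasible $F$, have diameter at most $\Lambda W$. We drop the index $z$ from relations that hold at every nonterminal node.

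### A.1 Plausible values and total variance

Let $q=b/6$, so that $q\le1/3$. Our first lemma is a converse to (3).

**Lemma A.1.** *Let $v$ be real, with $v(\oplus)=1$ and $v(\ominus)=-1$. If*
$$|v-(1-q)\hat Pv|\le\tfrac12\sqrt q\,\sigma(v)+\tfrac14q,\tag{5}$$
*then $v$ is the graph value of a plausible model.*

*Proof.* We choose the laws backward in time. Suppose those after step $j$ have been chosen. By (5) at the nodes with $q=0$, the function $v$ gives the true values of the outcome nodes of step $j$. These values lie in $[-1,1]$. The outcomes $o^+=(1,\top)$ and $o^-=(0,\bot)$ have values $1$ and $-1$.

Take a pair at step $j$ with $q>0$, and write $m=\hat Pv$ and $\sigma=\sigma(v)$. Set
$$t=\min\{\sqrt q/\sigma,\,1/4\},\qquad\phi=t(v-m),\qquad P^\pm=(1-q)(1\pm\phi)\hat P+q\,\delta_{o^\pm}.$$
We have $|\phi|\le1/2$, $\hat P\phi=0$, and $\hat P\phi^2\le q$. Since $(1\pm\phi)^{-1}\le1\mp\phi+2\phi^2$,
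$$\chi^2(\hat P\|P^\pm)\le\frac{1+2q}{1-q}-1\le b.$$

The means are $P^\pm v=(1-q)m\pm g$, where $g=(1-q)t\sigma^2+q$. Now $g\ge q$, and also $g\ge\frac23(t\sigma^2+q)\ge\frac23\sqrt q\,\sigma$. Averaging these bounds gives $g\ge\frac12\sqrt q\,\sigma+\frac14q$. So some mixture of $P^+$ and $P^-$ has mean $v(z)$. It lies in $\mathcal C_z$ because the $\chi^2$ ball is convex. ∎

Let $v^\circ$ have terminal values $\pm1$ and satisfy $v^\circ=(1-q)\hat Pv^\circ$. It is plausible by Lemma A.1. We fix the constants
$$\lambda=2^{12},\qquad\kappa=64\lambda\ell^6,\qquad\eta=\frac1{96\kappa},$$
and set
$$p=\min\{\kappa q,\,1/2\},\qquad\rho=\sqrt{p/\kappa}.$$
Thus $q\le p\le\kappa q$ and $\rho\le\sqrt q$.

For a function $e$ on the nonterminal nodes, let $Ge$ vanish at the terminals and satisfy $Ge=e+(1-p)\hat P(Ge)$. So $Ge$ is the expected sum of $e$ along the empirical chain, stopped with probability $p_z$ at each node $z$. The matrix $G$ is nonnegative, $Gg\ge g$ for $g\ge0$, and $Gp\le1$.

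**Lemma A.2.** *If $e$ is Hilbert-valued and $G|e|\le a$ everywhere, then $G[\sigma(Ge)^2]\le4a^2$. Also $G[\sigma(v^\circ)^2]\le6$.*

*Proof.* For any $f$, put $e=f-(1-p)\hat Pf$. Then
$$\tfrac12\sigma(f)^2\overset{(i)}{\le}(1-p)\hat P|f|^2-|f-e|^2\le(1-p)\hat P|f|^2-|f|^2+2|f||e|.$$
Step (i) uses $\frac12\le1-p\le1$. When we apply $G$, the first two terms on the right telescope. Their total is at most the largest terminal value of $|f|^2$.

For $f=Ge$, the right side therefore sums to at most $0+2a^2$. For $f=v^\circ$, we have $|f|\le1$ and $|e|\le p$, and it sums to at most $1+2$. ∎

Let $\mathcal K$ be the class of functions $D=Ge$, with values in any real Hilbert space, such that
$$|e|\le6\rho\big(\sigma(v^\circ)+\sigma(D)\big)+6p.\tag{6}$$
Let $\Phi=\sup_{D\in\mathcal K}|\mu\cdot D|$. This is finite, by backward induction on the graph.

**Lemma A.3.** *If $F$ is feasible, then $D=F-v^\circ u$ belongs to $\mathcal K$.*

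*Proof.* The function $D$ vanishes at the terminals, so $D=Ge$ for $e=D-(1-p)\hat PD$. Also $|D|\le2$. Where $p=1/2$, this gives $|e|\le3=6p$.

Elsewhere $p=\kappa q$ and $\rho=\sqrt q$, and
$$e=(F-\hat PF)+q\hat PF+(p-q)\hat PD.$$
By (4), $|e|\le6\sqrt q\,\sigma(F)+21q+q+2p$. This implies (6). ∎

It now suffices to prove that $2\Phi\le\Lambda W$.

### A.2 Random signs and words

We use Krivine's theorem in the following form (Krivine 1979; see also Alon and Naor 2006). For any Euclidean space there are random signs $\epsilon(x),\epsilon'(x)$, indexed by its unit vectors, such that
$$\mathbb E[\epsilon(x)\epsilon'(y)]=\tfrac2\pi\ln(1+\sqrt2)\,\langle x,y\rangle .$$
The constant exceeds $1/2$.

We multiply both families by one independent fair sign, so that $\epsilon$ and $-\epsilon$ have the same law. We also set $\epsilon(x)=\epsilon(x/|x|)$ for $x\ne0$, and $\epsilon(0)=0$. For reals $\psi_i$ and vectors $x_i$, testing against $\epsilon'$ in the direction of $\sum_i\psi_ix_i$ gives
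$$\mathbb E\Big|\sum_i\psi_i|x_i|\epsilon(x_i)\Big|\ge\frac12\Big|\sum_i\psi_ix_i\Big|.\tag{7}$$

Sequences of relays will be indexed by *words*. A word $w$ is a root, $\mathsf A$ or $\mathsf B$, followed by integers $k_1,\dots,k_m\ge2$, where $m\ge0$. We write $w\preceq w'$ if $w$ is a prefix of $w'$, possibly equal to it. For $k\ge2$, the word $wk$ is $w$ with $k$ appended. **By convention, $w1=w$.** Define
$$\nu(w)=\prod_ik_i,\qquad a_w=32\cdot4^{-\nu(w)},\qquad\theta_w=48^{-m}.$$

These numbers satisfy
$$a_{w(k-1)}\,a_w=32\,a_{wk}\ \ (k\ge2),\qquad\sum_{w'\succeq w}a_{w'}\le2a_w,\qquad\sum_{\nu(w)\le\ell}\theta_w^{-1}\le12\ell^6.\tag{8}$$
The first relation is immediate. For the second, a continuation with product $t$ is determined by its partial products. So there are at most $2^{t-1}$ such continuations, and each contributes at most $4^{1-t}a_w$. For the third, $48\sum_{k\ge2}k^{-6}<5/6$, so $\sum_w\theta_w^{-1}\nu(w)^{-6}\le12$.

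### A.3 Decomposing and rounding in one pass

Fix $D=Ge\in\mathcal K$. We may assume that its values lie in a Euclidean space. Take an independent copy $\epsilon^w$ of $\epsilon$ for each word.

For each $w\ne\mathsf A$, we construct a deterministic vector function $e^w$ and a random real function $\xi^w$. The first is a piece of $e$ and the second is its rounding. We write
$$f^w=Ge^w,\qquad X^w=G\xi^w,\qquad f^{\mathsf A}=X^{\mathsf A}=v^\circ.$$
For every word $w$, define
$$Y^w=\frac{v^\circ}\eta+\sum_{w'\preceq w,\;w'\ne\mathsf A}X^{w'},\qquad s^w_z=\min\{\sigma_z(Y^w),\sigma_z(X^w)\},$$
$$S^w_z=\sum_{w'\succeq w}\Big(\sigma_z(f^{w'})+\|\sigma_z(X^{w'})\|_2\Big).$$
Here $\|\cdot\|_2$ is the $L^2$ norm over the signs, so $S^w_z$ is deterministic.

Start with all $e^w$ and $\xi^w$ equal to zero. Process the nonterminal nodes in reverse topological order. The quantities $\sigma_z(\cdot)$, $s_z^w$, and $S_z^w$ depend only on nodes after $z$, so they are final by the time $z$ is processed. If $p_z=0$, then $e(z)=0$ and we do nothing. Otherwise we take four steps.

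1. **Split.** Write $e(z)=c_*+\sum_wc_w$, with $|c_*|\le6p_z$ and $|c_w|\le6\rho_z\sigma_z(f^w)$.
2. **Classify.** For each $w$, let $k_w$ be the least $k\ge1$ with $S^{wk}_z\le\lambda\rho_z$.
3. **Assign.** If $k_w\ge2$, set $e^{wk_w}(z)=c_w$. Set $e^{\mathsf B}(z)=c_*+\sum_{w:\,k_w=1}c_w$.
4. **Round.** Set $\xi^{\mathsf B}(z)=|e^{\mathsf B}(z)|\,\epsilon^{\mathsf B}(e^{\mathsf B}(z))$. Whenever $k\ge2$ and $e^{wk}(z)\ne0$, set
$$\xi^{wk}(z)=\theta_{wk}\,|e^{wk}(z)|\;\frac{s^w_z}{\mathbb Es^w_z}\;\epsilon^{wk}\big(e^{wk}(z)\big).$$

**Lemma A.4.** *The construction is well defined, and the following hold at every stage.*

- *(a) $\sum_{w\ne\mathsf A}e^w=e$ at the processed nodes. Both $e^w$ and $\xi^w$ vanish unless $\nu(w)\le\ell$.*
- *(b) $\mathbb E|\psi\cdot X^w|\ge\frac12\theta_w|\psi\cdot f^w|$ for every word $w$ and every real vector $\psi$ on the nodes.*
- *(c) $|\xi^{\mathsf B}|=|e^{\mathsf B}|\le8p$, and $|\xi^{wk}|\le\frac12\rho s^w$ for $k\ge2$.*
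- *(d) $G|e^w|\le a_w$ and $G|\xi^w|\le a_w$ for every $w\ne\mathsf A$ and every realization of the signs.*

*Proof.* The claims hold initially. Assume that they hold just before $z$ is processed.

*The steps are well defined.* By (a), $D=\sum_{w\ne\mathsf A}f^w$ at the nodes after $z$. So (6) gives $|e(z)|\le6p_z+6\rho_z\sum_w\sigma_z(f^w)$, and the split can be made with nonnegative multiples of $e(z)$. The index $k_w$ exists because $S_z^{wk}=0$ for $k>\ell$.

For step 4, we claim that
$$\mathbb Es^w_z\overset{(i)}{\ge}\tfrac12\mathbb E\sigma_z(X^w)\overset{(ii)}{\ge}\tfrac14\theta_w\sigma_z(f^w).\tag{9}$$
This is clear for $w=\mathsf A$. For other words, replacing $\epsilon^w$ by $-\epsilon^w$ preserves the law of the signs, negates $X^w$, and fixes $Y^w-X^w$. By the triangle inequality, at least one of the two realizations has $\sigma_z(Y^w)\ge\sigma_z(X^w)$. This gives (i).

For (ii), Jensen's inequality gives
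$$\mathbb E\sigma_z(X^w)\ge\Big(\sum_y\hat P_z(y)\big(\mathbb E|X^w(y)-\hat P_zX^w|\big)^2\Big)^{1/2},$$
and we apply (b) to each term. By (9), the denominator in step 4 is positive whenever $c_w\ne0$.

*Part (b).* The case $w=\mathsf A$ is trivial. Otherwise, $\xi^w(y)$ is $\epsilon^w(e^w(y))$ times a nonnegative amplitude. This amplitude has mean $\theta_w|e^w(y)|$ and depends only on the signs of the proper prefixes of $w$. Condition on $\epsilon^w$, use Jensen's inequality to replace the amplitudes by their means, and apply (7).

*Part (c).* By step 1 and (9),
$$\theta_{wk}|e^{wk}(z)|\le\tfrac18\rho_z\theta_w\sigma_z(f^w)\le\tfrac12\rho_z\mathbb Es^w_z.$$
This gives the bound on $\xi^{wk}$.

If $k_w=1$, then $|c_w|\le6\lambda\rho_z^2=6\lambda p_z/\kappa$. By (a) and (8), at most $12\ell^6$ words have $c_w\ne0$. Hence $|e^{\mathsf B}(z)|\le(6+72/64)p_z\le8p_z$.

*Part (d).* For $w=\mathsf B$, use (c), $Gp\le1$, and $a_{\mathsf B}=8$.

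For the other words, apply Lemma A.2 to the functions as they stand before $z$ is processed. With Minkowski's inequality and (8), it gives, for every word $w$,
$$G[\sigma(f^w)^2]\le4a_w^2,\qquad G[\sigma(X^w)^2]\le4a_w^2,\qquad G[(S^w)^2]\le(8a_w)^2.\tag{10}$$
Let $k\ge2$. By the minimality in step 2, every node $y$ processed so far, including $z$, satisfies
$$e^{wk}(y)\ne0\quad\Longrightarrow\quad\lambda\rho_y<S_y^{w(k-1)}.\tag{11}$$
Therefore
$$G|e^{wk}|(z)\overset{(i)}{\le}\frac6\lambda G\big[S^{w(k-1)}\sigma(f^w)\big](z)\overset{(ii)}{\le}\frac{96}\lambda a_{w(k-1)}a_w\overset{(iii)}{\le}a_{wk}.$$
Step (i) uses the split and (11). Step (ii) uses Cauchy–Schwarz and (10). Step (iii) uses (8) and $96\cdot32\le\lambda$.

The same calculation bounds $G|\xi^{wk}|(z)$. Indeed $\xi^{wk}$ vanishes wherever $e^{wk}$ does, and $|\xi^{wk}|\le\frac12\rho\,\sigma(X^w)$ by (c). Values at previously processed nodes are unchanged. Values at unprocessed nodes are at most an average of later values. So (d) holds everywhere.

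*Part (a).* The pieces sum to $e(z)$ by construction. Suppose that $k\ge2$ and $e^{wk}(z)\ne0$. We bound $\nu(wk)$ in two ways.

First, (10) and (11) give $\lambda\rho_z<8a_{w(k-1)}\le256\cdot2^{-\nu(wk)}$, since $2(k-1)\ge k$. Also $\rho_z^{-2}\le\max\{6T,2\kappa\}$. Using $\ell\ge20$, we obtain
$$4^{\nu(wk)}<\frac1{256\rho_z^2}\le\max\{T,\,2^{11}\ell^6\}\le\max\{T,\,4^\ell\}.$$

Second, call $\sum_i(k_i-1)$ the *height* of a word. By (11), some $w'\succeq w(k-1)$ either equals $\mathsf A$ or has $e^{w'}\ne0$ at a pair of a later step. The height of $wk$ exceeds that of $w'$ by at most one. By induction, a word with a nonzero piece at step $j$ has height at most $H-j+1$. Since $k_i\le2^{k_i-1}$, we get $\nu(wk)\le2^H$.

Together, the two bounds give $\nu(wk)\le\ell$. ∎

### A.4 From one word to a plausible model

At the end of the construction, $D=\sum_{w\ne\mathsf A}f^w$. By Lemma A.4(a) and (8), some $w\ne\mathsf A$ has $\theta_w|\mu\cdot f^w|\ge|\mu\cdot D|/(12\ell^6)$. Fix this word and put
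$$\xi=\sum_{w'\preceq w,\;w'\ne\mathsf A}\xi^{w'},\qquad Z=G\xi,$$
so that $Y^w=v^\circ/\eta+Z$. Negating $\epsilon^w$ negates $X^w$ and fixes $Z-X^w$. The triangle inequality and Lemma A.4(b) then give
$$\mathbb E|\mu\cdot Z|\ge\mathbb E|\mu\cdot X^w|\ge\frac{|\mu\cdot D|}{24\ell^6}.\tag{12}$$

**The rounding is nearly plausible.** We claim that there are random variables $\Xi_z\ge0$ with
$$|\xi|\le\tfrac12\rho\,\sigma(v^\circ/\eta+Z)+8p+\Xi,\qquad\|\Xi\|_2\le\frac{\lambda p}{2\kappa}.\tag{13}$$
Fix $z$. The root of $w$ contributes at most $8p_z$ to $|\xi(z)|$. If no other prefix has a nonzero piece at $z$, take $\Xi_z=0$.

Otherwise, let $w'k$ with $k\ge2$ be the shortest such prefix. Step 2 gives $S_z^{w'k}\le\lambda\rho_z$. Every $w''\succeq w'k$ then has $S_z^{w''}\le\lambda\rho_z$, and hence $k_{w''}=1$. So no longer prefix has a nonzero piece at $z$. By Lemma A.4(c),
$$|\xi^{w'k}(z)|\le\tfrac12\rho_z\sigma_z(Y^{w'})\le\tfrac12\rho_z\sigma_z(Y^w)+\tfrac12\rho_z\sum_{w'k\preceq w''\preceq w}\sigma_z(X^{w''}).$$
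Let $\Xi_z$ be the last term. Its $L^2$ norm is at most $\frac12\rho_zS_z^{w'k}\le\frac12\lambda\rho_z^2$. This proves (13).

**Clipping makes it plausible.** Define $\xi'$ and $Z'=G\xi'$ backward, for each realization of the signs. At each node, let $\xi'$ be the number closest to $\xi$ that satisfies
$$|\xi'|\le\tfrac12\rho\,\sigma(v^\circ/\eta+Z')+8p.$$
Since $|\xi'|\le|\xi|$, Lemma A.4(d) and (8) give $|Z'|\le16$. The function $v=v^\circ+\eta Z'$ therefore satisfies
$$|v-(1-q)\hat Pv|=\eta\,|\xi'-(p-q)\hat PZ'|\le\tfrac12\rho\,\sigma(v)+24\eta p\le\tfrac12\sqrt q\,\sigma(v)+\tfrac14q.$$
By Lemma A.1, $v$ is plausible. So is $v^\circ$, and hence
$$|\mu\cdot Z'|\le W/\eta\quad\text{for every realization.}\tag{14}$$

**Clipping changes little.** From (13) and the triangle inequality for $\sigma$,
$$|\xi-\xi'|\le\tfrac12\rho\,\sigma(Z-Z')+\Xi.$$
Take $L^2$ norms, and regard $Z-Z'=G(\xi-\xi')$ as a function with values in the Hilbert space $L^2$. Its seminorm in that space is $\|\sigma(Z-Z')\|_2$. Comparing with (6) shows that $(12\kappa/\lambda)(Z-Z')\in\mathcal K$. Consequently
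$$\mathbb E|\mu\cdot(Z-Z')|\le\frac{\lambda\Phi}{12\kappa}=\frac{\Phi}{768\ell^6}.\tag{15}$$

Combining (12), (14), and (15),
$$\frac{|\mu\cdot D|}{24\ell^6}\le\frac W\eta+\frac\Phi{768\ell^6}.$$
Take the supremum over $D\in\mathcal K$. Since $\Phi$ is finite, we get
$$\Phi\le25\ell^6W/\eta=2400\cdot2^{18}\,\ell^{12}\,W.$$
Thus $2\Phi\le\Lambda W$, which proves the length bound.

### A.5 Running time

Eliminate the nonterminal nodes of radius zero, whose vectors are fixed convex combinations of the others. What remains is a bounded semidefinite program, in the Gram matrix of $u$ and the vectors of the uncertain pairs.

Take orthonormal vectors $n_z$ orthogonal to $u$, and set $F(z)=(1-q_z)\hat P_zF+\frac12q_zn_z$. This satisfies the remaining constraints in (4) with slack $\Omega(T^{-2})$. Its Gram matrix has entries bounded by $1$ and determinant $\prod_z(q_z/2)^2$. So the feasible set, within the subspace $|u|^2=1$, contains an explicit ball of radius $2^{-\mathrm{poly}}$. The ellipsoid method (Grötschel, Lovász, and Schrijver 1988) gives the stated running time.

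Polynomially many digits also give relative accuracy. If $\mu(z)\ne0$ at an uncertain pair, changing $v^\circ(z)$ by $\pm q_z/4$ preserves (5), so $W\ge|\mu(z)|q_z/2$. If there is no such pair, both intervals are a single known point. ∎

## B Proof of Theorem 4.2

We reduce from Max-Cut. Let $\omega\ge1/2$ be the largest fraction of the edges of a graph that a cut can contain. There is an $\varepsilon_0>0$ such that approximating $\omega$ within a factor $1+\varepsilon_0$ is NP-hard (Papadimitriou and Yannakakis 1991; Arora et al. 1998). We build an instance in which $|I(\mu)|$ is, up to a factor of two, a known multiple of $\omega^M$.

**Two-point laws.** Let $\hat P$ be uniform on two outcomes, and let $b\le1/4$. Let $\gamma(b)$ be the largest $\gamma$ for which the law $(\frac{1+\gamma}2,\frac{1-\gamma}2)$ lies in the ball of radius $b$. It can be computed by bisection, and $\gamma(b)\ge\sqrt{b/(1+b)}\ge\sqrt b/2$.

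Suppose that the two outcomes have values $y_1$ and $y_2$, and that all outcomes have values in $[0,R]$. A law in the ball puts mass at most $b$ on other outcomes, because $\mathsf h^2\le b$. Conditioning it on the two outcomes does not increase any of the three divergences. So its mean $y$ satisfies
$$\Big|y-\frac{y_1+y_2}2\Big|\le\gamma(b)\frac{|y_1-y_2|}2+Rb.\tag{16}$$
The deviations $\pm\gamma(b)|y_1-y_2|/2$ are attained.

**Construction.** For an integer $M\ge1$ with $3M+1\le H$, set
$$R=3M+1,\qquad B=32R,\qquad\beta_j=B^{-2\cdot3^j},\qquad\gamma_j=\gamma(\beta_j),\qquad h=H-3M.$$
All values from step $h$ on lie in $[0,R]$. After step $h$, the policy $\pi$ takes a fixed action. All empirical rewards below are zero.

Let $g_0^+=\top$ and $g_0^-=\bot$ at step $H$. For $i=1,\dots,M$, level $i$ occupies three steps.

- At step $H-3i+2$, each vertex of the graph has a state. It moves uniformly to $\{g_{i-1}^+,g_{i-1}^-\}$, with radius $\beta_{2i-1}$.
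- At step $H-3i+1$, each edge has a plus state and a minus state. Both move uniformly to the two endpoints of the edge, with radius $\beta_{2i}$.
- At step $H-3i$, $g_i^+$ moves uniformly to the plus states and $g_i^-$ moves uniformly to the minus states, with radius $\beta_{2i}^2$.

For $i<M$, the $g_i^\pm$ are states. For $i=M$, they are the two actions at the state on which $d$ is concentrated. There, $\pi_b$ is uniform and $\pi$ takes $g_M^+$. All other unknown pairs are unvisited. States are reused across steps, so $|\mathcal X|$ depends only on the graph.

**Length of the exact interval.** Let $t_i$ be the supremum, over plausible models, of the absolute difference between the values of $g_i^+$ and $g_i^-$. Then $t_0=1$. The estimand is half the signed difference at level $M$, and exchanging plus and minus at that level negates it. Hence $|I(\mu)|=t_M$.

We claim that
$$\omega\gamma_{2i}\gamma_{2i-1}t_{i-1}\;\le\;t_i\;\le\;\omega\gamma_{2i}\big(\gamma_{2i-1}t_{i-1}+2R\beta_{2i-1}\big)+4R\beta_{2i}.\tag{17}$$

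For the lower bound, tilt the vertices on the two sides of a maximum cut in opposite directions. Tilt each plus state toward its better endpoint and each minus state toward its worse endpoint. Keep the empirical laws at $g_i^\pm$.

For the upper bound, (16) places the vertex values in an interval of length $L=\gamma_{2i-1}t_{i-1}+2R\beta_{2i-1}$. The average absolute difference across an edge is convex in these values. It is therefore maximized when every value is an endpoint of the interval, so it is at most $\omega L$. By (16) again, the average value of the plus states and that of the minus states differ by at most $\gamma_{2i}\omega L+2R\beta_{2i}$. Finally, total variation distance is at most $\mathsf h$, so each of $g_i^\pm$ adds an error of at most $R\beta_{2i}$. This proves (17).

Let $\tau_i=\omega^i\prod_{j\le2i}\gamma_j$. Dividing (17) by $\tau_i$ and summing over $i$ gives
$$1\le\frac{t_M}{\tau_M}\overset{(i)}{\le}1+\sum_{j=1}^{2M}\frac{4R\,\beta_j}{4^{-j}B^{-3^{j+1}/2}}\overset{(ii)}{\le}1+4R\sum_{j\ge1}\Big(\frac4B\Big)^j\le2.\tag{18}$$
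Step (i) uses $\omega\ge1/2$ and $\gamma_j\ge B^{-3^j}/2$. Step (ii) uses $3^j/2\ge j$.

**Choice of $M$.** The smallest radius is $B^{-4\cdot9^M}$. Take the largest $M$ with $3M+1\le H$ and $B^{4\cdot9^M}\le T$. When $\ell_0$ is large, we have $M\ge c_1\log\ell$ for an absolute constant $c_1>0$. The instance has polynomial size.

Suppose an algorithm returns an interval that contains $I(\mu)$ and has length at most $\ell^c|I(\mu)|$. By (18), this length lies in $[\tau_M,\,2\ell^c\tau_M]$. We can compute $\prod_j\gamma_j$ within a factor of two, so we obtain $\omega$ within a factor $(4\ell^c)^{1/M}$. For small enough $c$ and large enough $\ell_0$, this factor is below $1+\varepsilon_0$. ∎
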